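# THE EXCEPTIONAL SET IN THE SUFFICIENCY THEOREM FOR CONSTRAINED MAXIMIZATION OF A DIFFERENTIABLE QUASI-CONCAVE FUNCTION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider the problem of maximizing $f(x)$ over the $n$-vectors $x\ge 0$ that satisfy a vector constraint $g(x)\ge 0$. With $L(x,y)=f(x)+y\,g(x)$, the Kuhn–Tucker–Lagrange conditions [8] are

$$\bar L_x\le 0,\quad \bar L_x\bar x=0,\quad \bar x\ge 0;\qquad g(\bar x)\ge 0,\quad \bar y\,g(\bar x)=0,\quad \bar y\ge 0. \tag{KTL}$$

(Gradients are rows, a bar marks a value at $\bar x,\bar y$, and vector inequalities hold componentwise.) We assume that $f$ is quasi-concave, so that the sets $\{x: f(x)\ge c\}$ are convex. We also assume that $f$ is differentiable, in the sense that it has a linear approximation, relative to its domain, at every point of that domain. The gradient need not be continuous.

Arrow [1, Theorem 4] proved that (KTL) is then sufficient for a maximum if $\bar f_x\ne0$ and $\bar y g$ is differentiable and quasi-concave, with one reservation. It may be possible to partition $x$ into $x^1,x^2$ so that

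$$\bar f_{x^1}=0,\qquad \bar f_{x^2}>0,\qquad \bar x^2=0. \tag{1}$$

In that case he needs two regularity conditions. The first, (R-1), is the continuity of $f_{x^2}$ at $\bar x$. The second, (R-2), restricts the growth of $f(x^1,0)$ along rays, and he asked whether it follows from the other assumptions.

Arrow and Enthoven [2, Theorem 1] cover case (1) by assuming instead that $f$ is twice differentiable near $\bar x$, and Ferland [7] carried their result to other convex domains. On an open convex domain the difficulty disappears (see Crouzeix and Ferland [5]). But a quasi-concave function on a closed domain need not have a quasi-concave extension of the same regularity (see De Bernardi and Veselý [6]).

We shall determine what remains of the theorem when all regularity beyond differentiability is dropped. Fix a partition in which $x^1$ and $x^2$ each have at least one component. The *exceptional set* of the face $x^2=0$ is

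$$E=\{\bar x^1\ge0:\ (1)\text{ holds at }\bar x=(\bar x^1,0),\text{ but }\bar x^1\text{ does not maximize } f(x^1,0)\text{ for }x^1\ge0\}. \tag{2}$$

A point $\bar x$ is *exceptional* if it arises in this way from some partition. We call a set *null* if it has Lebesgue measure zero. For differentiable quasi-concave $f$, our results are as follows.

* The conclusion of Arrow's theorem holds, without (R-1) or (R-2), at every point that is not exceptional, and **the exceptional set of each face is null in that face**.
* For a one-dimensional face we find all the sets that occur. **They are exactly the null sets that are differences of two $G_\delta$ sets.** For continuously differentiable $f$ they are exactly the locally closed null sets.
* A single pointwise condition, which allows $f_{x^2}$ to be discontinuous, decides whether a given point is exceptional. It is implied both by Arrow's two conditions and by twice differentiability.

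Section 2 contains examples. In Section 3 we prove that $E$ is null and give the pointwise condition, and in Section 4 we deduce the sufficiency theorem. In Section 5 we construct functions with a prescribed exceptional set. In Section 6 the orthant is replaced by any closed convex set with interior points, and the corresponding exceptional set is shown to have surface measure zero.

## 2. Some Examples

Let $\mu(t)$ be smooth, positive and increasing for $t>0$, with $\mu(0+)=0$. Suppose that $\epsilon(t)=t\mu'(t)/\mu(t)<1$ and that $\mu(t)/t$ decreases from $\infty$ to $0$. On the quadrant, put $f(0)=0$, and for $x\neq0$ let $f(x)$ be the positive root $t$ of

$$t=x_2+x_1\mu(t). \tag{3}$$

For $c>0$, the inequality $f(x)\ge c$ is equivalent to $x_2+x_1\mu(c)\ge c$, so $f$ is quasi-concave and continuous at the origin. By (3), it is differentiable there with gradient $(0,1)$. Elsewhere it is smooth, with

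$$f_{x_2}=\frac1{1-x_1\mu'(t)},\qquad f_{x_1}=\mu(t)f_{x_2},\qquad 0\le x_1\mu'(t)\le\epsilon(t). \tag{4}$$

Since $f(x_1,0)>0$ for $x_1>0$, the origin is exceptional.

**Example A.** Take $\mu(t)=t^{1-1/\kappa}$ with $\kappa>1$. Then $f(x_1,0)=x_1^\kappa$, and $f_{x_2}(x_1,0)=\kappa$ for $x_1>0$. For $\kappa=2$ this is essentially Example D of [1].

**Example B.** Take $\mu(t)=1/\log(e+1/t)$. Then $\epsilon(t)\to0$ as $t\to0$, so $f$ is continuously differentiable by (4). Thus (R-1) alone does not exclude exceptional points, and (R-2) does not follow from Arrow's other assumptions.

**Example C.** The square root of Arrow's Example D is

$$f(x)=x_1-1+[(x_1-1)^2+x_2]^{1/2}.$$

It is continuous and quasi-concave, and it is smooth except at $(1,0)$. The set (2) is the whole interval $[0,1)$. Hence the loss of differentiability at a single point can give $E$ positive measure.

## 3. Stationary Points of $f(x^1,0)$

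We shall use the familiar first-order property of a differentiable quasi-concave function [1, (41)]:

$$f(x)\ge f(\bar x)\quad\text{implies}\quad \bar f_x(x-\bar x)\ge0. \tag{5}$$

The main step concerns two variables. The convex combination that gives (8) below, and the idea of part (i), come from the proof of Arrow's Lemma 1. Part (ii) is the new assertion.

**Lemma 1.** *Let $\phi(u,v)$ be differentiable and quasi-concave on the triangle $u\ge0$, $v\ge0$, $u+v\le1$. Put $\psi(u)=\phi(u,0)$ and*

$$S=\{s:\ \psi(s)<\psi(1),\ \phi_v(s,0)>0\}.$$

*(i) If $s\in S$, then $\psi(b)>\psi(s)$ for $s<b\le1$.*

*(ii) The set $\{s\in S:\psi'(s)=0\}$ is null.*

**Proof:** The set where $\psi\ge\psi(1)$ is an interval $[c,1]$, and $S\subset[0,c)$. If $s<c$ and $s<b\le1$, quasi-concavity gives $\psi(b)\ge\psi(s)$. In particular $\psi$ is non-decreasing on $[0,c]$. Write

$$Q(s,b)=\frac{\psi(b)-\psi(s)}{b-s}.$$

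For a positive integer $k$ and a point $u\le1-1/k$, consider the conditions

$$\phi(u,v)\ge\psi(u)+v/k\qquad(0\le v\le1/k), \tag{6}$$

$$\phi(u,v)\le\psi(u)+kv\qquad(0\le v\le1/k). \tag{7}$$

Each defines a closed set of points $u$. Every $u<1$ satisfies (7) for all large $k$, and every $u\in S$ satisfies (6) for all large $k$.

Suppose that $s\le z<b$, that (6) holds at $s$ and (7) at $z$, and that $0\le\psi(b)-\psi(s)\le k^{-2}$. With $v=k[\psi(b)-\psi(s)]$, (6) gives $\phi(s,v)\ge\psi(b)$. Hence $\phi\ge\psi(b)$ on the segment from $(s,v)$ to $(b,0)$. Applying (7) to the point of this segment with abscissa $z$, we obtain $\psi(b)\le\psi(z)+kv(b-z)/(b-s)$, that is,

$$Q(z,b)\le k^2Q(s,b). \tag{8}$$

If (i) fails, let $z>s$ be the largest point with $\psi(z)=\psi(s)$. Then $z<c$. Choose $k$ so that (6) holds at $s$ and (7) at $z$. For $b$ slightly greater than $z$, the two quotients in (8) have the same positive numerator, so $b-s\le k^2(b-z)$. This is impossible as $b\to z$, and (i) is proved.

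Suppose that the set in (ii), which is a Borel set, has positive measure. Then it has a compact subset $K$ of positive measure on which (6) and (7) hold with one value of $k$. Let $s\in K$ be a point of density of $K$. Choose $\delta>0$ so that $s+\delta<c$, $\psi(s+\delta)-\psi(s)\le k^{-2}$, and

$$|(s,b)\setminus K|<(b-s)/k^2\qquad(s<b\le s+\delta), \tag{9}$$

where $|\cdot|$ denotes measure. The function $Q(s,\cdot)$ is continuous on $(s,s+\delta]$, is positive by (i), and tends to $\psi'(s)=0$ at $s$. It therefore attains a positive maximum at some $b\in(s,s+\delta]$.

Let $(z_j,b_j)$ be the components of $(s,b)\setminus K$. Every $z_j$ lies in $K$. Being monotone and everywhere differentiable, $\psi$ is absolutely continuous on $[s,b]$, and $\psi'=0$ on $K$. From this, (8), the choice of $b$, and (9),

$$
\begin{aligned}
(b-s)Q(s,b)&=\sum_j(b_j-z_j)Q(z_j,b_j)\le k^2\sum_j(b_j-z_j)Q(s,b_j)\\
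&\le k^2Q(s,b)\,|(s,b)\setminus K|<(b-s)Q(s,b),
\end{aligned}
$$

a contradiction. Q.E.D.

We pass to higher dimensions in a form that will also serve in Section 6.

**Lemma 2.** *Let $f$ be differentiable and quasi-concave on a closed convex set $C$ with interior points. Let $F\subset C$ be closed and convex, of dimension $d\ge1$, and let $x^*\in C$. Let $N$ be the set of $\bar x\in F$ such that*

$$\bar f_x(x-\bar x)=0\ \text{ for all }x\in F,\qquad \bar f_x(x^*-\bar x)>0,\qquad f(\bar x)<\sup\nolimits_F f.$$

*Then $N$ has $d$-dimensional measure zero.*

**Proof:** The gradient is a pointwise limit of continuous functions formed from difference quotients, so $N$ is a Borel set. It is the union of the sets $N_b=\{\bar x\in N:f(\bar x)<f(b)\}$, where $b$ runs through a countable dense subset of $F$. Fix $b$, and for $a\in F$, $a\ne b$, put

$$\phi(u,v)=f[a+u(b-a)+v(x^*-a)].$$

If $\bar x=a+s(b-a)$ belongs to $N_b$, then $\psi(s)<\psi(1)$, $\psi'(s)=0$, and $\phi_v(s,0)=\bar f_x(x^*-\bar x)>0$. By Lemma 1(ii), $N_b$ meets the segment from $a$ to $b$ in a set of length zero. It therefore meets every ray from $b$ in such a set. Integration in polar coordinates about $b$, in the affine hull of $F$, shows that $N_b$ has measure zero. Q.E.D.

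**Theorem 1.** *If $f$ is differentiable and quasi-concave for $x\ge0$, the exceptional set $E$ of each face is null in the space of $x^1$ and is the difference of two $G_\delta$ sets. If $f$ is continuously differentiable, $E$ is locally closed, that is, the intersection of a closed set and an open set.*

**Proof:** Apply Lemma 2 to the face, taking for $x^*$ the unit vector of any variable in $x^2$. This shows that $E$ is null.

On the face, the partial derivatives are pointwise limits of continuous functions. Hence $\{f_{x^1}=0\}$ is a $G_\delta$ set and $\{f_{x^2}>0\}$ is an $F_\sigma$ set. If the gradient is continuous, these sets are closed and relatively open, respectively. The remaining condition in (2) defines a relatively open set. Q.E.D.

We turn to a single point $\bar x$ satisfying (1). For each $\xi^1$ with $\bar x^1+\xi^1\ge0$, define

$$\psi(h)=f(\bar x^1+h\xi^1,0)-f(\bar x),\qquad 
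\kappa=\min_i\ \limsup_{h\to0+}\frac{f_{x_i}(\bar x^1+h\xi^1,0)}{\bar f_{x_i}},$$

where $x_i$ runs through the variables in $x^2$. Our condition is:

**(R)** For each such $\xi^1$, either $\psi(h)\le0$ for some $h\in(0,1]$, or $\displaystyle\limsup_{h\to0+}h\psi'(h)/\psi(h)>\kappa$.

**Theorem 2.** *Let $f$ be differentiable and quasi-concave for $x\ge0$, and let (1) hold. Then $\bar x^1$ maximizes $f(x^1,0)$ for $x^1\ge0$ if and only if (R) holds.*

**Proof:** At a maximum, the first alternative in (R) always holds. If $\bar x^1$ is not a maximum, choose $\xi^1$ with $\psi(1)>0$. Let $e_i$ be the unit vector of a variable in $x^2$, and put

$$\phi(u,v)=f(\bar x^1+u\xi^1,ve_i)-f(\bar x).$$

By Lemma 1(i), $\psi>0$ on $(0,1]$. Fix $\theta>1$ and let $v_h=\theta\psi(h)/\phi_v(0,0)$. For small $h$ we have $\phi(0,v_h)\ge\psi(h)$. Then (5), applied at $(h,0)$, gives $-h\psi'(h)+v_h\phi_v(h,0)\ge0$, or

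$$h\psi'(h)/\psi(h)\le\theta\,\phi_v(h,0)/\phi_v(0,0).$$

Since $\theta>1$ and $i$ are arbitrary, the second alternative fails as well. Q.E.D.

To compare (R) with the earlier conditions, suppose that it fails for some $\xi^1$. Then for every $p>\kappa$ the function $\psi(h)/h^p$ is positive and non-increasing near $0$. Hence, for some $c>0$ and every $\lambda>1$,

$$\psi(h)\ge ch^p\ \text{ for small }h,\qquad \limsup_{h\to0+}\psi(\lambda h)/\psi(h)\le\lambda^p. \tag{10}$$

Under (R-1) we have $\kappa=1$. For positive $\psi$, Arrow's (R-2) says that the upper limit in (10) exceeds $\lambda$ for some $\lambda>1$. Thus (R-1) and (R-2) imply (R).

The first part of (10) shows that (R) also holds if, in each direction, $\psi(h)=O(h^p)$ for some $p>\kappa$. Twice differentiability at $\bar x$ gives this with $\kappa=1$ and $p=2$. More generally, a bounded discontinuity of $f_{x^2}$ is offset by a sufficiently high order of vanishing of $\psi$. Example A shows, for every $\kappa>1$, that $p=\kappa$ is not enough.

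## 4. Sufficiency of (KTL) for a Constrained Maximum

The next lemma is the perturbation argument of [1, Theorem 2], stated for a general domain.

**Lemma 3.** *Let $f$ be differentiable and quasi-concave on a convex set $C$. Suppose that $f(b)>f(\bar x)$ and $\bar f_x(b-\bar x)\le0$. Then $\bar f_x(x-\bar x)\ge0$ for all $x\in C$, with equality at $x=b$.*

**Proof:** By (5), $\bar f_x(b-\bar x)=0$. For $x\in C$ and small $\epsilon>0$ we have $f[(1-\epsilon)b+\epsilon x]>f(\bar x)$. A second use of (5) gives $\epsilon\bar f_x(x-\bar x)\ge0$. Q.E.D.

**Theorem 3.** *Let $f$ be differentiable and quasi-concave for $x\ge0$, and let $g$ be differentiable. Suppose that (KTL) holds, that $\bar f_x\ne0$, and that either $\bar yg$ or every component of $g$ is quasi-concave. Then $\bar x$ maximizes $f(x)$ subject to $g(x)\ge0$, $x\ge0$, unless $\bar x$ is exceptional.*

*The exceptional set of each face depends on $f$ alone, is null in that face, and contains no point at which (R) holds. At every exceptional point there are a linear $g$ and a multiplier $\bar y$ for which (KTL) holds although the point is not a constrained maximum.*

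**Proof:** Let $b\ge0$ satisfy $g(b)\ge0$. Apply (5) either to $\bar yg$ or to each component $g_j$ with $\bar y_j>0$. These functions vanish at $\bar x$ and are non-negative at $b$, so $\bar y\bar g_x(b-\bar x)\ge0$. Since $\bar L_x(b-\bar x)\le0$ by (KTL), we obtain $\bar f_x(b-\bar x)\le0$.

Suppose that $f(b)>f(\bar x)$. By Lemma 3, both $\bar x$ and $b$ minimize the linear function $\bar f_xx$ on the orthant. Hence $\bar f_x\ge0$ and $\bar f_x\bar x=\bar f_xb=0$. Let $x^2$ consist of the variables whose partial derivatives at $\bar x$ are positive. There is at least one, because $\bar f_x\neq0$. We have $\bar x^2=b^2=0$, and $x^1$ has at least one component because $b\ne\bar x$. Thus $\bar x$ is exceptional.

The properties of the exceptional sets follow from Theorems 1 and 2. For the last assertion, take $g(x)=-x^2$ and $\bar y=\bar f_{x^2}$. Q.E.D.

By the comments after Theorem 2, this result contains Theorem 4 of [1] and the twice differentiable case of [2, Theorem 1].

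## 5. Functions with a Prescribed Exceptional Set

We now show that Theorem 1 is a complete description when the face is one-dimensional.

**Theorem 4.** *Let $n\ge2$, let $x^1$ be the single variable $x_1$, and let $E\subset[0,\infty)$.*

*(a) $E$ is the exceptional set of the face $x^2=0$ for some differentiable quasi-concave $f$ if and only if it is null and is the difference of two $G_\delta$ sets.*

*(b) $E$ is the exceptional set of this face for some continuously differentiable quasi-concave $f$ if and only if it is null and locally closed.*

*(c) If $E$ is a null $G_\delta$ set, the function in (a) can be chosen strictly increasing in every variable, with a gradient that never vanishes and is continuous at each point of $E\times\{0\}$. If $E$ is also closed, the gradient can in addition be made continuous everywhere.*

We first construct the slope of $f$ along the face, and then its level curves. Three classical facts will be used.

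* A bounded approximately continuous function is everywhere the derivative of its indefinite integral.
* Every null $G_\delta$ subset of the line is the zero set of a bounded, non-negative, approximately continuous function (Zahorski [9, Lemma 11]).
* If $\mathcal Mq(u)$ is the supremum of the averages of $|q|$ over intervals containing $u$, then $\mathcal Mq$ is lower semicontinuous and satisfies the Hardy–Littlewood inequality

$$|\{\mathcal Mq>\lambda\}|\le\frac2\lambda\int|q|. \tag{11}$$

The use of the logarithm of a maximal function in the next proof is due to Coifman and Rochberg [4].

In the two lemmas below, $Z\subset[0,\infty)$ is a non-empty null $G_\delta$ set. We let $B$ be the closure of $Z$ if $Z$ is locally closed, and $B=\mathbb R$ otherwise.

**Lemma 4.** *There is a function $W:\mathbb R\to[1,\infty]$ with the following properties.*

*(i) $W=\infty$ exactly on $Z$, $W=1$ on $(-\infty,-1]$, and $W\le2$ outside a set of finite measure.*

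*(ii) $1/W$ is approximately continuous everywhere, and is continuous at the points of $Z$ and outside $B$.*

*(iii) For $s<u$, the average of $W$ over $[s,u]$ is at most $W(u)+\frac14$.*

**Proof:** If $Z$ is locally closed, let $O_0$ be the complement of the closed set $B\setminus Z$, and let $\zeta=\operatorname{dist}(\cdot,Z)$. Otherwise let $O_0=\mathbb R$, and let $\zeta$ be Zahorski's function for $Z$. In both cases the zeros of $\zeta$ in $O_0$ are exactly the points of $Z$.

Choose open sets $O_0\supset O_1\supset\cdots$ with intersection $Z$ such that, for $k\ge1$, $O_k$ lies within distance $1/k$ of $Z$, and such that

$$\int_{O_{k+1}}d_k^{-2}\le2^{-k}\quad(k\ge0),\qquad\text{where } d_k=\min\{1,\operatorname{dist}(\cdot,\mathbb R\setminus O_k)\}. \tag{12}$$

This is possible because $Z$ is null and $d_k^{-2}$ is locally integrable on $O_k$. For $k\ge1$, put $\theta_k=d_k/(d_k+\zeta)$ on $O_0$ and $\theta_k=0$ elsewhere. Then $0\le\theta_k\le1$, $\theta_k=1$ on $Z$, $\theta_k=0$ outside $O_k$, and $\theta_k$ is approximately continuous on $O_0$. Define

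$$G=1+\sum_{k\ge1}\theta_k,\qquad M=\mathcal MG.$$

By (12), $G-1$ is integrable. The averages of $G$ over intervals shrinking to a point of $Z$ tend to infinity, so $M=\infty$ on $Z$.

Let $u\notin Z$, and let $k$ be the first index with $u\notin O_k$. For $j\ge k$, (12) gives

$$|O_{j+1}\cap[u-h,u+h]|\le2^{-j}h^2.$$

Thus $\sum_{j>k}\theta_j$ vanishes at $u$ and has integral at most $2h^2$ over $[u-h,u+h]$. The finitely many other terms are bounded and approximately continuous at $u$. Hence

$$\int_{u-h}^{u+h}|G-G(u)|=o(h), \tag{13}$$

and it follows that $G(u)\le M(u)<\infty$.

Let $m\ge1$, $|w-u|\le h$, and $J=[u-(m+1)h,u+(m+1)h]$. An interval containing $w$ either lies in $J$, or has length at least $mh$ and can be made to contain $u$ by adding a length $h$. Therefore

$$M(w)\le(1+1/m)M(u)+\mathcal M\big(|G-G(u)|1_J\big)(w). \tag{14}$$

By (11), (13) and (14), for each $\epsilon>0$ the set $\{M>M(u)+\epsilon\}$ has density zero at $u$. Since $M$ is lower semicontinuous, it is approximately continuous at $u$. If $u\notin B$, then $G$ is a finite sum of continuous functions near $u$, and (14) shows that $M$ is continuous at $u$.

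Now take $m=1$ and any $h>0$. Since $\int_J|G-G(u)|\le8hM(u)$, (11) and (14) give

$$|\{w\in[u-h,u]:M(w)>e^\tau M(u)\}|\le32he^{-\tau}\qquad(\tau\ge\log4).$$

Integrating in $\tau$, we find that the average of $\log M$ over $[u-h,u]$ is at most $\log M(u)+\log4+8$, which is less than $\log M(u)+10$.

Let $\chi$ be continuous and non-decreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Put

$$W=1+\tfrac1{40}\,\chi\log M.$$

Property (iii) follows from the last estimate and the monotonicity of $\chi$. The last part of (i) follows from (11) applied to $G-1$. Continuity of $1/W$ at points of $Z$ follows from the lower semicontinuity of $M$. The other assertions were proved above. Q.E.D.

**Lemma 5.** *On the half-plane $H=\mathbb R\times[0,\infty)$ there is a differentiable, Lipschitz, quasi-concave function $\phi(u,v)$ with the following properties.*

*(i) $\phi_v>0$ and $\phi_u\ge0$ everywhere, and $\phi_u=0$ exactly on $Z\times\{0\}$.*

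*(ii) $\phi(\cdot,0)$ is an increasing homeomorphism of $\mathbb R$.*

*(iii) The gradient of $\phi$ is continuous at every point outside $(B\setminus Z)\times\{0\}$.*

**Proof:** Let $\psi(u)=\int_0^u1/W$. By Lemma 4, $\psi$ is an increasing homeomorphism of $\mathbb R$, and $\psi'=1/W$ everywhere. Its inverse $a$ has at every point the derivative $a'(t)=W(a(t))\in[1,\infty]$. Put

$$\sigma(t)=\sup_{s<t}\frac{a(t)-a(s)}{t-s}.$$

By Schwarz's inequality, the reciprocal of the average of $1/W$ over an interval is at most the average of $W$. Hence Lemma 4(iii) gives

$$a'(t)\le\sigma(t)\le a'(t)+\tfrac14. \tag{15}$$

*Convex minorants.* Let $A_t$ be the supremum of the affine functions lying below $a$ on $(-\infty,t]$. Since $a(w)-w$ is non-decreasing and is constant near $-\infty$, we have $A_t=a$ near $-\infty$. For any $t_0$ and $\epsilon>0$, a sufficiently steep line through $(t_0,a(t_0)-\epsilon)$ lies below $a$ on $(-\infty,t_0+\delta]$ for some $\delta>0$. Thus $A_t(t)=a(t)$, and $A_t(w)$ is jointly continuous at the points where $w=t$.

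The components of $\{A_t<a\}$ are therefore bounded intervals. On each of them $A_t$ is affine, and it agrees with $a$ at both ends. At a point $w<t$ with $A_t(w)=a(w)$, comparison of one-sided derivatives gives

$$a'(w)\le A_t'(w-)\le A_t'(w+)\le a'(w).$$

So $A_t$ is differentiable for $w<t$. Its tangent at $w$ meets the graph of $a$ at some point $s\le w$ and at some point of $[w,t]$. The second contact, together with $A_t(w)\le a(w)$, shows that

$$A_t'(w)\ge\inf_{[w,t]}a'\ge1. \tag{16}$$

We claim that

$$0\le A_t(w)-A_{t'}(w)\le\tfrac14(t'-t)\qquad(w<t<t'). \tag{17}$$

The first inequality is clear. Let $\ell$ be the tangent to $A_t$ at $w$, let $s\le w$ be a point of contact with $a$, and put $q(\tau)=[a(\tau)-a(s)]/(\tau-s)$. Then $q(t)$ is at least the slope of $\ell$. For $t\le\tau\le t'$, (15) gives

$$q'(\tau)=\frac{a'(\tau)-q(\tau)}{\tau-s}\ge-\frac1{4(t-s)},$$

the value $+\infty$ being allowed. Consequently, on $[t,t']$,

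$$\ell(\tau)-a(\tau)\le\frac{t'-t}4\cdot\frac{t'-s}{t-s}\le\frac{t'-t}4\cdot\frac{t'-w}{t-w}.$$

Lowering $\ell$ by the last quantity gives a minorant of $a$ on $(-\infty,t']$, so that quantity bounds $A_t(w)-A_{t'}(w)$. Summing this bound over finer and finer subdivisions of $[t,t']$ proves (17).

*Preliminary level curves.* For $(t,v)\in H$, define

$$U(t,v)=A_t(t-v)+e^{-v}-1,\qquad P(t,v)=A_t'(t-v),$$

using the left derivative when $v=0$. By the definition of $A_t$, we have $P(t,0)=\sigma(t)$. The function $U$ is continuous on $H$ and, by (17), locally Lipschitz for $v>0$. In that region

$$U_v=-P-e^{-v},\qquad P-\tfrac14\le U_t\le P\ \text{ almost everywhere},\qquad U_{vv}\ge e^{-v}, \tag{18}$$

the last inequality holding in the sense of distributions.

Let $\Omega=H\setminus(\psi(B)\times\{0\})$, a relatively open subset of $H$. We check that $P$ is continuous on $\Omega$. For $v>0$ this holds because pointwise convergence of differentiable convex functions to a differentiable limit forces locally uniform convergence of the derivatives. Near a point outside $\psi(B)$, the function $a$ is continuously differentiable, and the supremum defining $\sigma$ may be restricted to a bounded range of $s$. So $\sigma$ is continuous there. Near the corresponding boundary point, $P$ is thus continuous in each variable separately and monotone in $v$, and hence jointly continuous.

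Next we show that $U$ is differentiable at $(t_0,0)$ whenever $a'(t_0)<\infty$. Write $\sigma_0=\sigma(t_0)$, which is finite by (15), and fix $\eta>0$. For $t$ close to $t_0$,

$$a(t)-a(w)\le(\sigma_0+\eta)(t-w)+2\eta|t-t_0|\qquad\text{for all }w\le t.$$

For $w$ in a small fixed neighborhood of $t_0$, this follows from differentiability at $t_0$ and $a'(t_0)\le\sigma_0$. For the remaining $w$, it follows from $a(t_0)-a(w)\le\sigma_0(t_0-w)$ and the continuity of $a$. The inequality provides an affine minorant of $a$ on $(-\infty,t]$. On the other hand, the chord of $a$ from a suitable fixed $s<t_0$ to $t$ has slope at least $\sigma_0-\eta$, and it lies above $A_t$. Hence, near $(t_0,0)$,

$$a(t)-(\sigma_0+\eta)v-2\eta|t-t_0|\le A_t(t-v)\le a(t)-(\sigma_0-\eta)v.$$

Since $\eta$ is arbitrary,

$$U(t,v)=a(t_0)+a'(t_0)(t-t_0)-(\sigma_0+1)v+o(|t-t_0|+v). \tag{19}$$

*Smoothing.* Take a smooth, locally finite partition of unity $\{\chi_i\}$ on $\Omega$ with compact supports. Let $\rho$ be a smooth probability density with compact support in $(0,1)^2$. For $0<\delta_i\le1$, put

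$$U_i(t,v)=\iint U(t+\delta_i\alpha,v+\delta_i\beta)\rho(\alpha,\beta)\,d\alpha\,d\beta,\qquad V=\sum_i\chi_iU_i.$$

By (18), $(U_i)_{vv}\ge e^{-v-1}$. As $\delta_i\to0$, (18) and the continuity of $P$ give, uniformly on the support of $\chi_i$,

$$U_i\to U,\qquad (U_i)_v\to U_v,\qquad P-\tfrac14-o(1)\le(U_i)_t\le P+o(1).$$

Because $\sum\chi_i=1$,

$$
\begin{aligned}
\nabla V&=\sum\chi_i\nabla U_i+\sum(U_i-U)\nabla\chi_i,\\
V_{vv}&=\sum\chi_i(U_i)_{vv}+\sum\big[2(\chi_i)_v(U_i-U)_v+(\chi_i)_{vv}(U_i-U)\big].
\end{aligned}
$$

We can make the errors due to the $i$-th term smaller than $2^{-i}$ times any prescribed positive continuous function on $\Omega$. So the $\delta_i$ can be chosen such that, on $\Omega$,

$$|V-U|\le\operatorname{dist}(\cdot,H\setminus\Omega)^2,\qquad |V_t-P|\le\tfrac12,\qquad |V_v-U_v|\le\tfrac12,\qquad V_{vv}\ge0. \tag{20}$$

Set $V=U$ outside $\Omega$. Then $V$ is continuous on $H$, smooth on $\Omega$, and convex in $v$. By (16), (18) and (20), on $\Omega$,

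$$V_t\ge\tfrac12,\qquad V_v\le-\tfrac12,\qquad |V_t+V_v|\le2. \tag{21}$$

*The function $\phi$.* By (21) and continuity, $V(t',v)-V(t,v)\ge\frac12(t'-t)$ for $t<t'$ and all $v\ge0$. The equation

$$V(\phi(u,v),v)=u$$

therefore defines a continuous function $\phi$ on $H$, and (ii) holds. The set $\{\phi\ge t\}=\{u\ge V(t,v)\}$ is convex, so $\phi$ is quasi-concave.

Since $V(t,0)=a(t)$ on $\psi(B)$, the set $\Omega$ corresponds to the complement of $B\times\{0\}$. There $\phi$ is smooth, and by (21),

$$\phi_u=1/V_t\in(0,2],\qquad \phi_v=-V_v/V_t>0,\qquad|\phi_v-1|\le2\phi_u. \tag{22}$$

In particular $\phi$ is Lipschitz on $H$. It remains to examine the points $(u_0,0)$ with $u_0\in B$. Write $t_0=\psi(u_0)$.

If $u_0\notin Z$, the first inequality in (20) shows that (19) holds for $V$. Substitute $t=\phi(u,v)$ and use the Lipschitz property. We find that $\phi$ is differentiable at $(u_0,0)$, with

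$$\phi_u=1/a'(t_0)>0,\qquad \phi_v=(\sigma_0+1)/a'(t_0)>0.$$

If $u_0\in Z$, then $a'(t)\to\infty$ as $t\to t_0$, by Lemma 4(ii). By (16) and (20), $V_t\to\infty$ as $(t,v)\to(t_0,0)$ with $v>0$. By (22), the gradient of $\phi$ then tends to $(0,1)$. So $\phi(u,v)-v$ has an arbitrarily small Lipschitz constant on small neighborhoods of $(u_0,0)$ in $H$. Hence $\phi$ is differentiable at that point with gradient $(0,1)$, and the gradient is continuous there. Q.E.D.

**Proof of Theorem 4.** Necessity in (a) and (b) is Theorem 1. The empty set is obtained from $f=x_1+\dots+x_n$, so let $E$ be non-empty. We take

$$f(x)=\Phi[\phi(x_1,x_2+\dots+x_n)],$$

where $\phi$ is given by Lemma 5 for a suitable $Z$, and $\Phi$ is differentiable and strictly increasing. Such an $f$ is differentiable and quasi-concave, and it has no maximum on the face. Its exceptional set is

$$\{u\in Z:\ \Phi'(\phi(u,0))>0\}.$$

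For (c), take $Z=E$ and let $\Phi$ be the identity.

For (a), note that $E$ is contained in a null $G_\delta$ subset of $[0,\infty)$. Intersecting with that set, we may write $E=Z\setminus Z'$, where $Z'\subset Z\subset[0,\infty)$ are null $G_\delta$ sets. The image of $Z'$ under the Lipschitz homeomorphism $\phi(\cdot,0)$ is again a null $G_\delta$ set. Let $\Phi$ be an indefinite integral of Zahorski's function for this image.

For (b), take $Z=E$. The set $B\setminus Z$ is closed and nowhere dense, and so is its image $D$ under $\phi(\cdot,0)$. Let $\Phi'=\min\{1,\operatorname{dist}(\cdot,D)\}$. The gradient of $\phi$ is bounded, and it can be discontinuous only where the continuous factor $\Phi'(\phi)$ vanishes. Thus $f$ is continuously differentiable, and its exceptional set is $Z$. Q.E.D.

For faces of higher dimension we do not describe all exceptional sets, but the construction shows how large they can be. Substitute in $\phi$ the sums of the components of $x^1$ and of $x^2$. The exceptional set then consists of all $x^1\ge0$ whose sum lies in $Z$.

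If $Z$ is a dense null $G_\delta$ set, this exceptional set is residual in the face, although (R-1) holds at each of its points. If $Z$ is a compact null set of Hausdorff dimension one, then $f$ is continuously differentiable with non-vanishing gradient, and the exceptional set has the full Hausdorff dimension of the face.

## 6. A Remark on Other Convex Domains

A general convex set may have uncountably many faces, so Lemma 2 does not by itself give a statement about the whole boundary. The missing step is a theorem of Caravenna and Daneri [3]. Let $\gamma$ be a finite convex function on a Euclidean space, and let $\Gamma_p$ be the convex set on which $\gamma$ is differentiable with gradient $p$. Their theorem says that the conditional measures of Lebesgue measure on the sets $\Gamma_p$ are equivalent to the Hausdorff measures of dimension $\dim\Gamma_p$ on those sets. In particular, a Borel set is null if it meets every $\Gamma_p$ in a set of $(\dim\Gamma_p)$-dimensional measure zero.

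**Theorem 5.** *Let $C\subset\mathbb R^n$, $n\ge2$, be closed and convex with interior points, and let $f$ be differentiable and quasi-concave on $C$. There is a subset $E_C$ of the boundary of $C$, of $(n-1)$-dimensional Hausdorff measure zero, such that every $\bar x\in C\setminus E_C$ with $\bar f_x\ne0$ maximizes $f(x)$ subject to $\bar f_x(x-\bar x)\le0$, $x\in C$.*

**Proof:** Let $E_C$ be the set of points with non-zero gradient at which the conclusion fails. The pairs $(x,p)$ for which some $b\in C$ has $f(b)>f(x)$ and $p(b-x)\le0$ form a $\sigma$-compact set. Since the gradient is a Borel function, $E_C$ is a Borel set.

By Lemma 3, at each $\bar x\in E_C$ the gradient is an inner normal to a supporting hyperplane of $C$, and this hyperplane contains a point $b\in C$ with $f(b)>f(\bar x)$. In particular $\bar x$ is a boundary point.

Cover the boundary by countably many relatively open pieces, each of which is, in suitable coordinates, the graph over an open ball $D$ of a finite convex function $\gamma$ on $\mathbb R^{n-1}$. The function $\gamma$ is Lipschitz on $D$ and differentiable almost everywhere. It is therefore enough to prove that

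$$N=\{w\in D:\ \gamma\text{ is differentiable at }w,\ (w,\gamma(w))\in E_C\}$$

is null.

Suppose that $\Gamma_p$ contains a point $w\in N$. All points of the graph over $\Gamma_p\cap D$ have the same unique supporting hyperplane $\Pi$, and $F=C\cap\Pi$ has dimension $d\ge1$. By Lemma 2, with $x^*$ interior to $C$, the set $N\cap\Gamma_p$ has $d$-dimensional measure zero.

It remains to check that $\dim\Gamma_p=d$. Let $R\supset\Gamma_p$ be the convex set over which the graph of $\gamma$ touches $\Pi$. Near $w$ it coincides with the projection of $F$, so it has dimension $d$. Any subgradient of $\gamma$ at a relative interior point of $R$ is also a subgradient at $w$, and so equals $p$. Thus $\Gamma_p$ contains the relative interior of $R$ and has dimension $d$. The theorem of Caravenna and Daneri now shows that $N$ is null. Q.E.D.

## REFERENCES

[1] Arrow, Kenneth J., "Sufficient Conditions for Unconstrained or Constrained Maximization of a Quasi-Concave Function," Technical Report No. 75, Institute for Mathematical Studies in Social Sciences, Stanford University, 30 June 1959.

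[2] Arrow, Kenneth J., and Alain C. Enthoven, "Quasi-Concave Programming," *Econometrica* 29 (1961): 779–800.

[3] Caravenna, Laura, and Sara Daneri, "The Disintegration of the Lebesgue Measure on the Faces of a Convex Function," *J. Funct. Anal.* 258 (2010): 3604–3661.

[4] Coifman, Ronald R., and Richard Rochberg, "Another Characterization of BMO," *Proc. Amer. Math. Soc.* 79 (1980): 249–254.

[5] Crouzeix, Jean-Pierre, and Jacques A. Ferland, "Criteria for Quasi-Convexity and Pseudo-Convexity: Relationships and Comparisons," *Math. Programming* 23 (1982): 193–205.

[6] De Bernardi, Carlo Alberto, and Libor Veselý, "Extending Quasiconvex Functions from Uniformly Convex Sets," arXiv:2603.05206, 2026.

[7] Ferland, Jacques A., "Mathematical Programming Problems with Quasi-Convex Objective Functions," *Math. Programming* 3 (1972): 296–301.

[8] Kuhn, Harold W., and Albert W. Tucker, "Nonlinear Programming," in J. Neyman (ed.), *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, University of California Press, 1951, pp. 481–492.

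[9] Zahorski, Zygmunt, "Sur la première dérivée," *Trans. Amer. Math. Soc.* 69 (1950): 1–54.
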